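\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ep}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}

\begin{document}
\title{A Short Analysis of Differentially Private\\ Distributed Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Huang, Mitra and Vaidya gave an algorithm by which $N$ agents approximately minimize a sum of strongly convex costs while keeping each cost differentially private. Their main theorem is an explicit bound, of order $1/\epsilon^2$, on the limiting mean squared error. As printed, that bound is false. We give a short proof of a corrected bound under the same hypotheses. Three coefficients change, and we show that each change is necessary up to a constant factor. The proof rests on one deterministic inequality about a single round, and it never estimates how far apart the agents are. Privacy and convergence are also proved, in a few lines each.
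\end{abstract}

\section{Introduction}

In the private distributed optimization problem (PDOP) of Huang, Mitra and Vaidya~\cite{HMV}, each of $N$ agents holds a cost function $f_i$ on a convex set $\X\subseteq\reals^n$. The agents look for the minimizer $x^*$ of $\sum_i f_i$ by talking over a changing network, and an eavesdropper should learn little about any one $f_i$. The algorithm of~\cite{HMV} is distributed projected gradient descent with step sizes $cq^{t-1}$, where the messages carry Laplace noise that decays at a rate $p\in(q,1)$.

The main result of~\cite{HMV}, Theorem~10 (we refer to the arXiv version throughout), bounds the limiting mean squared error by
\begin{equation}\label{eq:printed}
C_1e^{-\frac{C_3c}{1-q}}+\frac{C_2^2c^2}{1-q^2}+\frac{8C_2^2nc^2p^2}{\epsilon^2(p-q)^2(1-p^2)}.
\end{equation}
Here $C_1$ is the diameter of $\X$, $C_2$ bounds the gradients, and $C_3$ is the modulus of strong convexity. This statement is false, so it has to be corrected before it can be proved. Two of the errors are slips: $C_1$ and $n$ should be squared. The third is substantial. The proof uses $f_i(x^*)\le f_i(z)$, although $x^*$ minimizes only the sum of the costs, and this step removes the network from the bound. We prove the bound
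\begin{equation}\label{eq:d}
d=C_1^2e^{-\frac{2C_3c}{1-q}}+\Big(1+\frac{N^2}{\eta}\Big)\frac{C_2^2c^2}{1-q^2}+\frac{8C_2^2n^2c^2p^2}{\epsilon^2(p-q)^2(1-p^2)},
\end{equation}
where $\eta$ is a lower bound on the edge weights (Theorem~\ref{thm:acc}). The hypotheses and the range of parameters are those of~\cite{HMV}, and the exponent in the first term is twice as large. Counterexamples show that all three corrections are needed (Proposition~\ref{prop:sharp}).

The closest earlier analysis is that of Showkatbakhsh, Karakus and Diggavi~\cite{SKD}. They treat the same iteration with Gaussian noise, assuming smooth costs, a fixed undirected graph and $\sum_i\nabla f_i(x^*)=0$. They isolate the cross term that is missing from~\cite{HMV}, which is proportional to the disagreement among the agents. They then bound the disagreement by a convolution of all past step sizes and noises, and estimate the resulting double sums. Analyses without privacy, such as~\cite{CK,WYDW}, also go through a separate bound on the disagreement. In~\cite{NTC} it is shown that algorithms of this kind cannot be both private and asymptotically stable at the optimum, which explains why~\eqref{eq:d} does not vanish as $\epsilon\to\infty$.

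We isolate the cross term as in~\cite{SKD}, but we dispose of it in the round in which it arises. Averaging shrinks the squared disagreement by a factor $e^{-\kappa}$, where $\kappa=\eta/N^2$. After averaging we can therefore afford to give it the weight $e^{\kappa}$. The gradient step, cross term included, needs only the weight $1+\kappa-2C_3\gamma$, where $\gamma$ is the step size. The inequality $1+s\le e^s$ then finishes the round (Lemma~\ref{lem:round}). No products of transition matrices, convolution sums, smoothness or restrictions on the step size are involved. Setting a cross term against the contraction of the disagreement is a familiar device (see, for example,~\cite{SN,KLBJS}). Our point is that here it makes a separate disagreement estimate unnecessary.

For completeness we also prove privacy and convergence (Theorems~\ref{thm:dp} and~\ref{thm:con}). The proofs of the three theorems use only textbook facts and do not depend on the appendix.

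\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm on $\reals^n$. For $b>0$, $Lap(b)$ is the distribution on $\reals^n$ with density proportional to $e^{-|\xi|_1/b}$, and $Lap(0)$ is the point mass at $0$. A vector $\xi\sim Lap(b)$ has mean zero and $\ep|\xi|^2=2nb^2$. For $b>0$, a shift by $h$ changes the density by a factor of at most $e^{|h|_1/b}\le e^{\sqrt n|h|/b}$.

A \emph{configuration} is a tuple $v=(v_1,\dots,v_N)$ of points of $\reals^n$. A point $a$ is identified with the configuration $(a,\dots,a)$. We set
\[
\langle u,v\rangle=\frac1N\sum_i u_i^Tv_i,\qquad \|v\|^2=\langle v,v\rangle,\qquad \bar v=\frac1N\sum_i v_i,\qquad D(v)=\|v-\bar v\|,
\]
and call $D(v)$ the \emph{disagreement} of $v$. Its square is a variance, so for every point $a$,
\begin{equation}\label{eq:var}
\|v-a\|^2=|\bar v-a|^2+D(v)^2,\qquad D(v)^2=\frac1{2N^2}\sum_{k,l}|v_k-v_l|^2 .
\end{equation}

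Let $P$ be the Euclidean projection onto a closed convex set $\X$, applied to each entry of a configuration. It is $1$-Lipschitz. Together with~\eqref{eq:var}, this gives
\begin{equation}\label{eq:proj}
\|Pv-a\|\le\|v-a\|\quad(a\in\X),\qquad D(Pv)\le\|Pv-P\bar v\|\le D(v).
\end{equation}

\section{The Optimization Problem}

A PDOP consists of a domain $\X\subseteq\reals^n$, a class $\F$ of differentiable functions on $\X$, costs $f_1,\dots,f_N\in\F$, and nonnegative $N\times N$ matrices $A_t=(a_{ij}(t))$ for $t\ge1$. The minimizer of $f=\sum_if_i$ over $\X$ is denoted by $x^*$.

\subsection{Domain, Costs and Network}

The following are the assumptions of~\cite{HMV}. They are in force throughout.

\begin{assumption}[Convexity and compactness]\label{ass:f}
The set $\X$ is compact and convex, with diameter $C_1$. There are $C_2,C_3>0$ such that, for all $g\in\F$ and $a,a'\in\X$,
\[
|\nabla g(a)|\le C_2,\qquad g(a')\ge g(a)+\nabla g(a)^T(a'-a)+\tfrac{C_3}{2}|a'-a|^2 .
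\]
\end{assumption}

\begin{assumption}[Robust connectivity]\label{ass:A}
Every $A_t$ is doubly stochastic, and its positive entries form a strongly connected graph. There is $\eta\in(0,1]$ such that all diagonal entries and all positive entries of every $A_t$ are at least $\eta$.
\end{assumption}

\subsection{Requirements on an Algorithm}

Let $x(t)\in\X^N$ be the configuration of estimates after round $t$. The initial configuration $x(0)\in\X^N$ is arbitrary and fixed.

\begin{definition}[Convergence]
An algorithm converges if $\ep|x_i(t)-x_j(t)|\to0$ for all $i,j$.
\end{definition}

\begin{definition}[Accuracy]\label{def:acc}
An algorithm is $d$-accurate if $\lim_{t\to\infty}\ep|\bar x(t)-x^*|^2\le d$.
\end{definition}

\begin{definition}[Privacy]
Two PDOPs are adjacent if they differ only in the cost of one agent. An algorithm is $\epsilon$-differentially private if, for adjacent PDOPs and the same $x(0)$, the laws $\pr,\pr'$ of the infinite sequence of messages satisfy $\pr[Y]\le e^{\epsilon}\pr'[Y]$ for every measurable set $Y$.
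\end{definition}

\section{Analysis of the Algorithm}

\subsection{Algorithm Description}

Fix $\epsilon,c>0$ and $0<q<p<1$, and as in~\cite{HMV} put
\[
\gamma_t=cq^{t-1},\qquad M_t=2C_2\sqrt n\,\frac{cp}{\epsilon(p-q)}\,p^{t-1}.
\]
For $v\in\X^N$ let $G(v)=(\nabla f_1(v_1),\dots,\nabla f_N(v_N))$, so that $\|G(v)\|\le C_2$. Matrices act on configurations by $(A_tv)_i=\sum_ja_{ij}(t)v_j$. In round $t$ the agents broadcast $y(t)$, average, and take a gradient step:
\begin{equation}\label{eq:alg}
y(t)=x(t-1)+w(t),\qquad z(t)=P\big(A_ty(t)\big),\qquad x(t)=P\big(z(t)-\gamma_tG(z(t))\big).
\end{equation}
The noise vectors $w_i(t)\sim Lap(b_t)$ are independent.

Two details need comment. First, the gradient subroutine of~\cite{HMV} requires an input in $\X$, where the costs are defined, but the noisy average can fall outside $\X$. Following~\cite{SKD} we project it, which changes nothing when that requirement is met. The other natural reading extends the costs beyond $\X$ and omits this projection. It is covered by Proposition~\ref{prop:ext}.

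Second, the privacy proof of~\cite{HMV} has $x(t)$ masked by noise of scale $M_t$, while the displayed algorithm applies that noise to $x(t-1)$. We treat both schedules:
\[
\text{(A)}\quad b_1=0,\ \ b_{t+1}=M_t;\qquad\qquad \text{(B)}\quad b_t=M_t .
\]
The choice affects only our privacy statement. In both cases $\sum_tb_t<\infty$ and $\sum_tb_t^2=\sum_tM_t^2$.

\subsection{Differential Privacy}

The argument is the Laplace mechanism~\cite{DMNS} applied round by round, as in~\cite{HMV}.

\begin{theorem}\label{thm:dp}
The algorithm is $\epsilon$-differentially private under schedule (A), and $(\epsilon/p)$-differentially private under schedule (B).
\end{theorem}

\begin{proof}
Take two adjacent PDOPs. The law of $y(1)$ is the same for both. Given $y(1),\dots,y(t)$, both have the same $z(t)$, so their states $x(t)$ differ in at most one entry, and by at most $2C_2\gamma_t$. The conditional densities of $y(t+1)$ therefore differ by a factor of at most $\exp(2C_2\sqrt n\,\gamma_t/b_{t+1})$. Under (A) the exponents sum to
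\[
\frac{\epsilon(p-q)}{p}\sum_{t\ge1}(q/p)^{t-1}=\epsilon ,
\]
and under (B) they sum to $\epsilon/p$. This proves the inequality for events that depend on finitely many rounds. The monotone class theorem extends it to all events.
\end{proof}

\subsection{Convergence}

Put $\kappa=\eta/N^2$. We need one fact about the network. It is due to Nedi\'c, Olshevsky, Ozdaglar and Tsitsiklis~\cite{NOOT}, with $\kappa/2$ in place of $\kappa$. We prove it by a path argument in the manner of~\cite{DS}.

\begin{lemma}\label{lem:avg}
If $u=A_tv$, then $\bar u=\bar v$ and $D(u)^2\le e^{-\kappa}D(v)^2$. In particular $\|u\|\le\|v\|$.
\end{lemma}

\begin{proof}
Double stochasticity gives $\bar u=\bar v$ and, on expanding the squares,
\[
Q:=\sum_{i,j}a_{ij}(t)\,|v_j-u_i|^2=\sum_j|v_j|^2-\sum_i|u_i|^2=N\big(D(v)^2-D(u)^2\big).
\]
Given $k\ne l$, take a simple path $k=i_0,i_1,\dots,i_m=l$ with all $a_{i_ri_{r+1}}(t)>0$. The walk $v_{i_0},u_{i_0},v_{i_1},u_{i_1},\dots,v_{i_m}$ has fewer than $2N$ steps. These correspond to distinct terms of $Q$, each of weight at least $\eta$. By Cauchy--Schwarz, $|v_k-v_l|^2\le2NQ/\eta$. So~\eqref{eq:var} gives $D(v)^2\le NQ/\eta$, which says that $D(u)^2\le(1-\kappa)D(v)^2$.
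\end{proof}

\begin{theorem}\label{thm:con}
Almost surely all the $x_i(t)$ tend to a common limit. Hence the algorithm converges, and the limit in Definition~\ref{def:acc} exists.
\end{theorem}

\begin{proof}
Let $r_0=D(x(0))$ and $r_t=\|x(t)-\bar x(t-1)\|$ for $t\ge1$. By~\eqref{eq:var}, $r_t$ bounds both $D(x(t))$ and $|\bar x(t)-\bar x(t-1)|$. Since $\bar x(t-1)\in\X$, inequality~\eqref{eq:proj} and Lemma~\ref{lem:avg} give
\[
r_t\le\|A_ty(t)-\bar x(t-1)\|+C_2\gamma_t\le e^{-\kappa/2}r_{t-1}+\|w(t)\|+C_2\gamma_t .
\]
Summing over $t\le T$ and letting $T\to\infty$, we get
$(1-e^{-\kappa/2})\sum_{t\ge1}r_t\le r_0+\sum_{t\ge1}(\|w(t)\|+C_2\gamma_t)$.
The right side is finite almost surely, because $\ep\|w(t)\|\le\sqrt{2n}\,b_t$. Thus $\bar x(t)$ converges and $D(x(t))\to0$. The other claims follow by bounded convergence.
\end{proof}

\subsection{Accuracy}

The next lemma is the heart of the analysis. It holds for every value of the noise and every step size.

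\begin{lemma}\label{lem:round}
In every round,
\[
\|x(t)-x^*\|^2\le e^{-2C_3\gamma_t}\|y(t)-x^*\|^2+B\gamma_t^2,\qquad\text{where } B=(1+1/\kappa)\,C_2^2 .
\]
\end{lemma}

\begin{proof}
We drop the index $t$. Give the disagreement the extra weight $e^\kappa$ by setting
\[
H(v)=|\bar v-x^*|^2+e^{\kappa}D(v)^2=\|v-x^*\|^2+(e^{\kappa}-1)D(v)^2 .
\]
The second form with~\eqref{eq:proj}, and then the first form with Lemma~\ref{lem:avg}, show that
\begin{equation}\label{eq:H}
H(z)\le H(Ay)\le\|y-x^*\|^2 .
\end{equation}

Adding the strong convexity inequalities at $z_i$ and at $x^*$ gives $\langle G(z)-G(x^*),z-x^*\rangle\ge C_3\|z-x^*\|^2$. For any $v\in\X^N$, optimality of $x^*$ gives $\nabla f(x^*)^T(\bar v-x^*)\ge0$, and so
\begin{equation}\label{eq:cross}
\langle G(x^*),v-x^*\rangle\ge\langle G(x^*),v-\bar v\rangle\ge-C_2D(v).
\end{equation}
Now expand $\|z-\gamma G(z)-x^*\|^2$ and use these two bounds, then $2\gamma C_2D\le\kappa D^2+\gamma^2C_2^2/\kappa$, and then $1+s\le e^s$:
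\begin{align*}
\|x-x^*\|^2
&\le(1-2C_3\gamma)\|z-x^*\|^2+2\gamma C_2D(z)+C_2^2\gamma^2\\
&\le(1-2C_3\gamma)|\bar z-x^*|^2+(1+\kappa-2C_3\gamma)D(z)^2+B\gamma^2\\
&\le e^{-2C_3\gamma}H(z)+B\gamma^2 .
\end{align*}
The lemma follows from~\eqref{eq:H}.
\end{proof}

\begin{theorem}\label{thm:acc}
For all $\epsilon,c>0$ and $0<q<p<1$, and under either schedule, the algorithm is $d$-accurate with $d$ given by~\eqref{eq:d}.
\end{theorem}

\begin{proof}
Let $S_t=\ep\|x(t)-x^*\|^2$, so that $S_0\le C_1^2$. The noise $w(t)$ is centered and independent of $x(t-1)$, hence $\ep\|y(t)-x^*\|^2=S_{t-1}+2nb_t^2$. By Lemma~\ref{lem:round}, $S_t\le e^{-2C_3\gamma_t}S_{t-1}+B\gamma_t^2+2nb_t^2$. Therefore
\[
\ep|\bar x(T)-x^*|^2\le S_T\le C_1^2\,e^{-2C_3\sum_{t\le T}\gamma_t}+B\sum_{t\le T}\gamma_t^2+2n\sum_{t\le T}b_t^2 .
\]
Let $T\to\infty$ and sum the three geometric series. The left side has a limit by Theorem~\ref{thm:con}.
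\end{proof}

With the other parameters fixed, $d=O(1/\epsilon^2)$ as $\epsilon\to0$. This is the trade-off announced in~\cite{HMV}, and, as there, the coefficient of $1/\epsilon^2$ does not depend on the network.

\subsection{Counterexamples and Discussion}

Suppose that $x^*$ minimizes every $f_i$, as the proof in~\cite{HMV} implicitly assumes. Then the left side of~\eqref{eq:cross} is nonnegative, the cross term disappears, and the same proof works with $B=C_2^2$. This recovers the middle term of~\eqref{eq:printed}. In general, none of our three corrections can be avoided.

\begin{prop}\label{prop:sharp}
Fix either schedule. Suppose that, for all PDOPs, initial configurations and parameters, the algorithm is $d$-accurate with
\[
d=K_1(C_1)\,e^{-\frac{C_3c}{1-q}}+K_2(N,\eta)\,C_2^2\sum_t\gamma_t^2+K_3(n)\sum_tM_t^2 ,
\]
where $K_1,K_2,K_3$ are nonnegative functions. Then
\begin{enumerate}
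\item[(i)] $K_1(C_1)\ge C_1^2$;
\item[(ii)] $K_2(N,\eta)=\Omega(N^2/\eta)$ as $N^2/\eta\to\infty$ with $N\ge3$ and $\eta\le1/3$;
\item[(iii)] $K_3(n)=\Omega(n)$ as $n\to\infty$.
\end{enumerate}
\end{prop}

The printed bound~\eqref{eq:printed} has $(K_1,K_2,K_3)=(C_1,1,2)$, and Theorem~\ref{thm:acc} gives $(C_1^2,\,1+N^2/\eta,\,2n)$. The lower bounds come from runs in which every noisy average lies in $\X$, so they do not depend on how the algorithm is read outside $\X$. The same is true of the next statement, which shows that Theorem~5 of~\cite{HMV} holds for schedule (A) but not for (B).

\begin{prop}\label{prop:index}
Under schedule (B), for any $\epsilon,p,q$, no privacy level smaller than $\epsilon/p$ is valid for all PDOPs and all $c$.
\end{prop}

Finally, the inner projection in~\eqref{eq:alg} can be omitted when the costs are defined outside $\X$.

\begin{prop}\label{prop:ext}
Suppose also that the functions in $\F$ are convex and differentiable on all of $\reals^n$, with gradients bounded by $C_2$, and take $z(t)=A_ty(t)$ in~\eqref{eq:alg}. Then Theorems~\ref{thm:dp} and~\ref{thm:con} hold unchanged. Theorem~\ref{thm:acc} holds with the exponent $C_3c/(1-q)$ of~\eqref{eq:printed}, and with $10+N^2/\eta$ in place of $1+N^2/\eta$.
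\end{prop}

The three propositions are proved in the appendix.

\section{Conclusion}

The accuracy of the algorithm of~\cite{HMV} follows from the usual one-step estimate for projected gradient descent, because the contraction gained by averaging pays for the agents' differing costs within the same round. The resulting bound has the three terms and the $1/\epsilon^2$ dependence stated in~\cite{HMV}, with coefficients that are optimal up to constant factors among bounds of that form. Our lower bounds concern this algorithm only. They do not limit the accuracy of other private algorithms.

\appendix
\section*{Appendix}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
By the \emph{error} we mean $\lim_t\ep|\bar x(t)-x^*|^2$.

(i) Take $N=n=1$, $\X=[0,C_1]$, $f(x)=x^2/2$ and $x(0)=a\in(0,C_1)$. Let $c\to0$ with the other parameters fixed. The agent moves by at most $\sum_t(|w(t)|+C_2\gamma_t)$, which tends to $0$ in mean. So the error tends to $a^2$, while $d\to K_1(C_1)$. Now let $a\to C_1$.

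(ii) We let the step sizes die out before the network has mixed. Take $n=1$, $\X=[-2,2]$ and
\[
m_i=\cos(2\pi i/N),\qquad f_i(x)=\tfrac12(2+m_i)(x-m_i)^2,\qquad x(0)=m .
\]
Assumption~\ref{ass:f} holds with $(C_1,C_2,C_3)=(4,9,1)$. Since $\bar m=0$ and $\|m\|^2=1/2$, we have $x^*=1/4$. As in the tightness example of~\cite{NOOT}, let every $A_t$ be the cycle with weight $\eta$ on each of the two neighbors and $1-2\eta$ on the diagonal. Then $A_tm-m=-2\eta(1-\cos(2\pi/N))\,m$, whose entries are at most $\delta=4\pi^2\eta/N^2$ in absolute value.

Fix $L\ge1$ with $K_1(4)e^{-L}\le1/128$. Choose $1-q=16L\delta$, $c=L(1-q)$ and any $p\in(q,1)$, where $\delta$ is so small that $3c\le1$. A gradient step then moves agent $i$ from $z_i(t)$ to a point between $z_i(t)$ and $m_i$. Put $V_t=\sum_{s\le t}\max_i|w_i(s)|$. On the event $V_\infty\le1$, induction on $t$ shows that no projection acts and that
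\[
|z_i(t)|\le1+V_t,\qquad |z_i(t)-m_i|\le\delta t+V_t .
\]
Averaging preserves the mean, and the curvatures $2+m_i$ have mean $2$. So on this event
\[
|\bar x(t)|\le V_\infty+2\sum_{s\ge1}\gamma_s(\delta s+V_\infty)=\frac{2\delta c}{(1-q)^2}+(1+2L)V_\infty=\frac18+(1+2L)V_\infty .
\]
As $\epsilon\to\infty$ we have $V_\infty\to0$ in probability, so the lower limit of the error is at least $1/64$. The third term of $d$ tends to $0$, and $\sum_t\gamma_t^2\le cL=16L^3\delta$. Hence
\[
\tfrac1{64}\le\tfrac1{128}+81\cdot16L^3\delta\,K_2(N,\eta),
\]
which proves (ii). For instance, $N=3$, $\eta=10^{-9}$, $L=8$ and large $\epsilon$ violate~\eqref{eq:printed}, even after $C_1$ and $n$ are squared.

(iii) We let most of the noise arrive after the step sizes have died out. Take $N=1$, $\X$ the unit ball, $f(x)=|x|^2/2$ and $x(0)=0$, so that $(C_1,C_2,C_3)=(2,1,1)$. By taking $c/(1-q)$ large and then $c<1$ small, fix $c,q$ so that the first two terms of $d$ total at most $1/256$. Given $p$ and $n$, choose $\epsilon$ so that $2n\sum_tM_t^2=1/16$. Then $\ep|w(t)|^2\le(1-p^2)/16$ for all $t$.

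Projections and gradient steps do not increase the norm, so $\ep|z(t)|^2\le t(1-p^2)/16$. We can therefore fix $p$ close to $1$, independently of $n$, so that $R=\sum_t\gamma_t|z(t)|$ has $\ep R\le1/32$. Put $W_t=\sum_{s\le t}w(s)$. Markov's inequality and Doob's maximal inequality give
\[
\pr[R>1/8]\le1/4,\qquad \pr\big[\sup\nolimits_t|W_t|>1/2\big]\le1/4 .
\]
Outside these two events, induction shows that no projection acts and that $x(t)=W_t-\sum_{s\le t}\gamma_sz(s)$. Thus $\lim_t|x(t)|\ge|W_\infty|-1/8$ with probability at least $1/2$. The coordinates of $\sqrt n\,W_\infty$ are independent and centered, with variance $1/16$ and a common law that does not depend on $n$. By the law of large numbers, $|W_\infty|\to1/4$ in probability as $n\to\infty$. So the error is at least $1/128-o(1)$, whereas $d\le1/256+K_3(n)/(32n)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:index}]
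Take $N=n=1$, $\X=[-1,1]$, $x(0)=0$ and the two costs $f^{\pm}(x)=\pm x+\theta x^2/2$ with $\theta>0$. Then $C_2=1+\theta$. Choose $c$ with $C_2c/(1-q)<1$. Let $y(1),\dots,y(T+1)$ be the messages produced by $f^+$ when the noise is zero. They satisfy $|y(t)|+C_2\gamma_t<1$, so along them no projection acts for either cost. The state computed from $y(t)$ is $y(t+1)$ for $f^+$, and $y(t+1)+2\gamma_t$ for $f^-$. The logarithm of the ratio of the two densities at this sequence is therefore
\[
\sum_{t\le T}\frac{2\gamma_t}{M_{t+1}}\ \longrightarrow\ \frac{\epsilon}{p(1+\theta)}\qquad(T\to\infty).
\]
Both densities are continuous there. For small $\theta$ and large $T$, a small neighborhood of the sequence violates any given level below $\epsilon/p$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ext}]
The proofs of Theorems~\ref{thm:dp} and~\ref{thm:con} apply word for word. For accuracy, drop the index $t$ and put $g_i=\nabla f_i(z_i)$ and $\rho_i=|z_i-x_i|$. Since $x_i=P(z_i-\gamma g_i)$, we have $(z_i-\gamma g_i-x_i)^T(x^*-x_i)\le0$, that is,
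\[
2\gamma\,g_i^T(x_i-x^*)\le|z_i-x^*|^2-|x_i-x^*|^2-\rho_i^2 .
\]
Convexity and the gradient bound on $\reals^n$, followed by strong convexity on $\X$, give
\begin{align*}
g_i^T(x_i-x^*)&\ge f_i(z_i)-f_i(x^*)-C_2\rho_i\ \ge\ f_i(x_i)-f_i(x^*)-2C_2\rho_i\\
&\ge\nabla f_i(x^*)^T(x_i-x^*)+\tfrac{C_3}2|x_i-x^*|^2-2C_2\rho_i .
\end{align*}
Combine these, use $4\gamma C_2\rho_i-\rho_i^2\le4C_2^2\gamma^2$, average over $i$, and apply~\eqref{eq:cross} with $v=x$. Writing $s=C_3\gamma$ and using $D(x)\le D(z)+C_2\gamma$, we obtain
\begin{align*}
(1+s)\|x-x^*\|^2&\le\|z-x^*\|^2+2\gamma C_2D(x)+4C_2^2\gamma^2\\
&\le\|z-x^*\|^2+\kappa D(z)^2+(6+1/\kappa)C_2^2\gamma^2 .
\end{align*}
The first two terms on the right total at most $H(z)=H(Ay)\le\|y-x^*\|^2$. Multiply by $e^{-s}$ and note that $e^{-s}(1+s)\ge1-s^2$. Strong convexity also gives $s\|x-x^*\|\le\gamma\|G(x)-G(x^*)\|\le2C_2\gamma$. Hence
\[
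\|x-x^*\|^2\le e^{-C_3\gamma}\|y-x^*\|^2+(10+1/\kappa)C_2^2\gamma^2 .
\]
This replaces Lemma~\ref{lem:round} in the proof of Theorem~\ref{thm:acc}.
\end{proof}

\end{document}
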